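# The Number of Iterations of the Lipschitz Pool Adjacent Violators Algorithm under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** The Lipschitz pool adjacent violators (LPAV) algorithm of Yeganova and Wilbur fits a monotonic function of slope at most $\lambda$ to $N$ points by calling the PAV algorithm repeatedly. Their analysis allows $N-1$ iterations. We ask how many are performed when the data are a monotonic signal plus noise.

We take equally spaced points, unit weights, a fixed $\lambda>0$, a fixed nondecreasing signal $f$, and independent Gaussian errors of fixed positive variance. With high probability and up to powers of $\log N$, the number of iterations is at most $N^{5/6}$. For nonconstant, continuously differentiable $f$, its order is $N^{5/6}$ when $\min f'<\lambda<\max f'$, and $N^{1/2}$ when $\lambda$ lies outside the range of $f'$. In the first case, noiseless data require order $N$ iterations, so noise makes the algorithm faster.

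**Keywords** Isotonic regression · Lipschitz constraint · LPAV algorithm · Average-case complexity · Convex hull peeling

## 1 Introduction

Isotonic regression estimates a function from noisy observations, assuming only that it is nondecreasing. The pool adjacent violators (PAV) algorithm computes the least-squares estimate in linear time [1]. When a bound $\lambda$ on the slope is also imposed, one can use the LPAV algorithm of Yeganova and Wilbur [2]. It runs PAV, ties into rigid *knots* all neighboring points between which the fit rises too steeply, and starts again on the knots. A tie is never undone, so there are at most $N-1$ iterations.

One iteration may create many ties, but it may also push the violations onto other points. It is therefore unclear what the algorithm costs on the data for which it was designed. The regression problem itself can be solved in $O(N\log N)$ time by the dynamic programming method of Agarwal, Phillips and Sadri [3]. For the number of LPAV iterations, we know of no bound other than $N-1$.

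The closest results concern policy iteration and active set methods for discrete obstacle problems, which change their constraints in a similarly monotonic way. Linear upper bounds are given in [4, 5]. They are attained because the free boundary may advance by only one grid point per iteration [5, 6].

In this paper, we consider the data
$$s_i=i/N,\qquad w_i=1,\qquad p_i=f(i/N)+\sigma\xi_i,\qquad i=1,\dots,N. \tag{1}$$
Here, $f:[0,1]\to\mathbb R$ is nondecreasing, the $\xi_i$ are independent standard normal variables, and $f$, $\sigma>0$ and $\lambda>0$ are fixed. We prove that, with high probability and up to powers of $\log N$, the number of iterations is as follows.

| Assumption on the nondecreasing $f$ | Iterations | Theorems |
|---|---|---|
| None | at most $N^{5/6}$ | 4.1 |
| $f\in C^1$, $\min f'<\lambda<\max f'$ | $N^{5/6}$ | 4.1, 5.1 |
| $f\in C^1$, $0<\max f'<\lambda$ | $N^{1/2}$ | 6.1 |
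| $f\in C^1$, $\lambda<\min f'$ | $N^{1/2}$ | 6.2 |

Informally, noise and trend balance on stretches of $N^{2/3}$ points. An iteration makes about $N^{1/6}$ ties in a stretch, so a stretch takes $N^{1/2}$ iterations. If $f'$ avoids $\lambda$, the stretches are processed simultaneously. If $f'$ crosses $\lambda$, about $N^{1/3}$ of them must be processed one after another.

The proofs treat LPAV as a form of convex hull peeling of the cumulative sum diagram, in which every removed point goes on bending the hull. Ordinary peeling was analyzed for independent points by Dalal [7] and for the grid by Har-Peled and Lidický [8]. From the latter, we borrow the idea of following a fixed family of supporting lines.

Section 2 recalls the algorithm and derives its monotonicity properties. Section 3 contains all the probabilistic estimates. Section 4 proves the general upper bound. Sections 5 and 6 treat slopes that cross and avoid $\lambda$, respectively, and Sect. 7 lists the remaining cases.

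## 2 Knots and Forces

We identify the *junction* $[i,i+1]$ with the index $i$, $1\le i<N$. Put $b=\lambda/N$ and $d_i=y_{i+1}-y_i$. The regression problem is
$$\min\ J(y)=\tfrac12\sum_{i=1}^N(y_i-p_i)^2,\qquad \text{s.t.}\quad 0\le d_i\le b,\quad 1\le i<N. \tag{2}$$
As in [2], a junction is *bound* if it lies inside a knot and *unbound* otherwise. We describe the algorithm through the set $S_r$ of junctions that are bound at the start of iteration $r$.

### 2.1 LPAV Algorithm

Step 1. Set $r:=0$ and $S_0:=\emptyset$.

Step 2. By PAV on the knots, find the $y^r$ that minimizes $J$ subject to $d_i=b$ for $i\in S_r$ and $d_i\ge0$ for $i\notin S_r$.

Step 3. Set $V_r:=\{i:d^r_i>b\}$. If $V_r$ is empty, set $R:=r$ and stop.

Step 4. Set $S_{r+1}:=S_r\cup V_r$, increase $r$ by one, and go to Step 2.

The output $y^R$ solves (2) and is obtained in $O(N(R+1))$ time [2]. We call $R$ the number of iterations. For $r>R$, we put $y^r=y^R$, $S_r=S_R$ and $V_r=\emptyset$.

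For example, let $b=1$ and $p=(0,0,0,9)$. The successive fits are $(0,0,0,9)$, $(0,0,4,5)$, $(0,2,3,4)$ and $(\frac34,\frac74,\frac{11}4,\frac{15}4)$. A single violation travels to the left, and $R=N-1$.

### 2.2 Monotonic Quantities

For $0\le i\le N$, let
$$P_i=\sum_{j\le i}p_j,\qquad Y^r_i=\sum_{j\le i}y^r_j,\qquad F^r_i=Y^r_i-P_i.$$
Up to a constant factor, $F^r_i$ is the spring *force* of [2]. The sequence $Y^r$ is convex, with second differences $d^r_i$, and $Y^0$ is the greatest convex minorant of $P$ [1]. In the variables $y_1,d_1,\dots,d_{N-1}$, the optimality conditions of Step 2 give
$$F^r_0=F^r_N=0,\qquad F^r_i\le0\ \text{ and }\ F^r_id^r_i=0\quad\text{for } i\notin S_r. \tag{3}$$
In particular, $Y^r=P$ on $V_r$. Define the *unbound rise* $U_r=\sum_{i\notin S_r}d^r_i$.

The first lemma is a form of the tightness property in [2]. It follows from the maximum principle, as does the monotonicity of policy iteration [4, 5].

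**Lemma 2.1** *Each $F^r_i$ is nondecreasing in $r$, and $F^r\ge0$ on $S_r$. All $y_i^r$ lie in $[\min p,\max p]$. For $r\le t$,*
$$U_t\le U_r-b\,|S_t\setminus S_r|. \tag{4}$$
*Consequently, $R\le r+U_r/b$.*

*Proof* Suppose that $Y^r-Y^{r+1}$ has a positive maximum, and let $i$ be the last index attaining it. Then $0<i<N$ and $d_i^{r+1}>d_i^r\ge 0$. On $S_{r+1}$ we have $d^{r+1}=b\le d^r$, so $i\notin S_{r+1}$. Now (3) gives $F^{r+1}_i=0\ge F^r_i$, a contradiction. Thus the forces are nondecreasing. A junction has zero force when it is tied, and hence nonnegative force afterwards.

It follows that $y^r_1=Y^r_1$ is nondecreasing in $r$ and $y^r_N=P_N-Y^r_{N-1}$ is nonincreasing. This gives the range of the fitted values. It also gives (4), because $U_r=y^r_N-y^r_1-b|S_r|$. Finally, every iteration before $R$ makes a tie. □

Next, we combine the unbound rise with the objective.

**Lemma 2.2** *Suppose that $F^R\le B$ everywhere, and put $\Psi_r=2(J(y^R)-J(y^r))+2BU_r$. Then $2BU_r\le\Psi_r\le4BU_r$ and, for $r\le t$,*
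$$\Psi_r-\Psi_t\ \ge\sum_{i\in S_t\setminus S_r}\bigl(F^t_id^r_i+bB\bigr)\ \ge\ 0. \tag{5}$$

*Proof* The feasible sets in Step 2 shrink, so $J(y^r)\le J(y^R)$. By convexity and summation by parts,
$$J(y^R)-J(y^r)\le\langle y^R-p,\,y^R-y^r\rangle=\sum_iF^R_i(d^r_i-d^R_i)\le BU_r.$$
In the last step, the terms with $i\in S_r$ vanish, and $F^R_id^R_i\ge0$ for all $i$.

Since $J$ is quadratic, summation by parts also gives
$$2\bigl(J(y^t)-J(y^r)\bigr)=\sum_{i\notin S_r}(F^r_i+F^t_i)(d^r_i-d^t_i).$$
Here, $F^r_i(d^r_i-d^t_i)=-F^r_id^t_i\ge0$. For $i\notin S_t$, we have $F^t_id^t_i=0$. We also have $F^t_id^r_i=0$, because $d^r_i>0$ implies $0=F^r_i\le F^t_i\le0$. For $i\in S_t\setminus S_r$, we have $F^t_i(d^r_i-d^t_i)\ge F^t_id^r_i-bB$. Adding $2B(U_r-U_t)$ and using (4) proves (5). □

## 3 Cumulative Sums of Noisy Data

Dividing the data and $\lambda$ by $\sigma$ changes none of the sets $S_r$, so we take $\sigma=1$. Write
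$$\mu_i=f(i/N),\qquad m_i=\sum_{j\le i}\mu_j,\qquad W_i=\sum_{j\le i}\xi_j,\qquad \ell=\log N.$$
Then $P=m+W$, and $m$ is convex.

Throughout, $N$ is large, and constants may depend on $f$ and $\lambda$ only. The notation $X\lesssim X'$ means that $X\le\ell^CX'$ for a constant $C$. *With high probability* means with probability at least $1-e^{-c\ell^2}$ for a constant $c>0$. We may intersect polynomially many such events.

**Lemma 3.1** *The following hold with high probability.*

(i) *$|W_j-W_i|\le\ell\sqrt{|j-i|}$ for all $i,j$.*

(ii) *Let $1\le T\le N$, and let $h$ be affine with slope in $[-N,N]$. Any set of indices of diameter at most $T$ on which $|P_i-h(i)|\le T^{-1/2}$ has at most $\ell^2$ elements. The same is true with $W$ in place of $P$.*

*Proof* Part (i) follows from the Gaussian tail bound.

In (ii), we may take $T$ to be an integer. Let $u$ be the first index of the set, and round the slope of $h$ to a multiple $a$ of $N^{-2}$. Every index of the set satisfies
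$$|P_i-P_u-a(i-u)|\le3T^{-1/2}.$$
Fix one of the $O(N^5)$ triples $(u,T,a)$, and let $\nu$ count the $i\in(u,u+T]$ satisfying this inequality. Given the past up to a time $i\ge u$, the index $i+t$ satisfies it with probability at most $6(2\pi tT)^{-1/2}$. The sum of these bounds over $1\le t\le T$ is less than 5. Hence $\mathbb E\binom{\nu}{k}\le5^k$ for every $k$, and $\mathbb E\,(1.1)^\nu\le2$. Markov's inequality and a union bound finish the proof. The argument does not depend on $\mu$. □

We need to know how often a convex sequence, chosen after seeing the data, can meet $P$. Related questions were studied for convex chains of independent points [9] and for increasing subsequences of random walks [10]. A bound with logarithmic losses is enough here. We begin with a discrete analogue of the uniform bounds of Bass and Burdzy [11] for local times on curves.

Call a sequence on an interval of length $n\ge1$ *flat* if it is convex and its increments lie in $[-n^{-1/2},n^{-1/2}]$.

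**Lemma 3.2** *With high probability, for every subinterval of $[0,N]$ of length $n\ge1$, every flat $Z$ on it and every $h\ge1$,*
$$\#\{i:|W_i-Z_i|\le h\}\lesssim h\sqrt n.$$

*Proof* It suffices to treat the interval $[0,n]$. Let $\Omega$ be the largest count over flat $Z$ when $h=1$. Vertical translates of flat sequences are flat, so the count for general $h$ is at most $\lceil h\rceil\Omega$. By Lemma 3.1(i), only sequences with $|Z_0|\le(\ell+2)\sqrt n$ contribute to $\Omega$. Let $\mathcal Z$ be the class of these flat sequences.

Let $k^*$ be the least integer with $2^{k^*}\ge\sqrt n$. For $0\le k\le k^*$, the class $\mathcal Z$ contains a $2^k$-net $\mathcal Z_k$ in the maximum norm with
$$\log|\mathcal Z_k|\lesssim(2^{-k}\sqrt n)^{1/2}. \tag{6}$$
This is a weak form of the entropy bound in [12]. To check it, put $\delta=(2^k/\sqrt n)^{1/2}/10$. Mark the endpoints and the indices at which $\lfloor i/(\delta n)\rfloor$ or $\lfloor\sqrt n(Z_{i+1}-Z_i)/\delta\rfloor$ changes. There are $O(1/\delta)$ marks, and linear interpolation between them has error at most $2^k/4$. Record the marks and the values at them, rounded to multiples of $2^k/4$. Choosing one sequence for each of the $N^{O(1/\delta)}$ records gives the net.

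Put
$$G(Z)=\sum_{i<n}\mathbf 1\{W_i>Z_i\}\,\xi_{i+1}.$$
For $k<k^*$, assign to each $Z\in\mathcal Z_k$ some $Z'\in\mathcal Z_{k+1}$ within distance $2^{k+1}$. Then $G(Z)-G(Z')=\sum\eta_i\xi_{i+1}$, where $\eta_i\in\{0,\pm1\}$ is determined by $W_i$. At most $2^{k+1}\Omega$ of the $\eta_i$ are nonzero.

For fixed $q$, this sum stopped after $q$ nonzero coefficients is sub-Gaussian with variance parameter $q$. A union bound over $q$, $k$ and $Z$ shows that, with high probability,
$$|G(Z)-G(Z')|^2\le(2\log|\mathcal Z_k|+\ell^2)\,2^{k+1}\Omega\lesssim\sqrt n\,\Omega.$$
Likewise, $|G|\lesssim\sqrt n$ on $\mathcal Z_{k^*}$. Summing over the levels gives
$$\max_{Z\in\mathcal Z_0}|G(Z)|\lesssim\sqrt n+(\sqrt n\,\Omega)^{1/2}. \tag{7}$$

Now fix $Z\in\mathcal Z_0$ and put $X=W-Z$. As in Tanaka's formula, consider
$$D_i=X_{i+1}^+-X_i^+-\mathbf 1\{X_i>0\}(X_{i+1}-X_i)\ge0.$$
By telescoping and Lemma 3.1(i), $\sum D_i\le(\ell+2)\sqrt n+|G(Z)|$.

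Let $\nu(Z)$ count the $i<n$ with $|X_i|\le2$. For such $i$, we have $D_i\ge1$ if $X_i>0$ and $\xi_{i+1}\le-4$, or if $X_i\le0$ and $\xi_{i+1}\ge4$. Successive conditioning therefore gives $\mathbb E\exp(c\nu(Z)-\sum D_i)\le1$ for an absolute $c>0$. With high probability,
$$c\,\nu(Z)\le\sum D_i+\log|\mathcal Z_0|+\ell^2\qquad\text{for all } Z\in\mathcal Z_0.$$
Since $\Omega\le1+\max_{\mathcal Z_0}\nu$, (6) and (7) yield $\Omega\lesssim\sqrt n+(\sqrt n\,\Omega)^{1/2}$. Hence $\Omega\lesssim\sqrt n$. □

Partition $\{1,\dots,N\}$ into *cells* according to the pair $(\lfloor iN^{-2/3}\rfloor,\lfloor\mu_iN^{1/3}\rfloor)$. Since $f$ is nondecreasing, the cells are intervals and there are $O(N^{1/3})$ of them.

**Lemma 3.3** *With high probability, in each cell, every convex sequence agrees with $P$ at $\lesssim N^{1/6}$ indices.*

*Proof* We first show that a convex $Z$ on an interval of length $n$ has $\lesssim n^{1/4}$ contacts with $W$.

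Suppose that $Z$ is flat. Split the interval into blocks of $T=\lceil\sqrt n\rceil$ indices, the last possibly shorter. If a block contains a contact, then $|W-Z|\le2\ell\sqrt T$ throughout it. By Lemma 3.2, there are $\lesssim n^{1/4}$ such blocks. Subdivide them wherever $\lfloor T^{3/2}(Z_{i+1}-Z_i)\rfloor$ changes, which adds $O(n^{1/4})$ pieces in total. On each piece, $Z$ is within $T^{-1/2}$ of a line, so Lemma 3.1(ii) allows at most $\ell^2$ contacts.

For general $Z$, replace it by the linear interpolation of its contacts. Its slopes are then at most $\ell$ in absolute value. The part with absolute slope at most $n^{-1/2}$ is flat. The rest consists of $O(\ell)$ intervals between contacts, on each of which the slope has one sign and absolute value in some range $(A,2A]$. By Lemma 3.1(i), such an interval has length at most $\ell^2/A^2$. If $A\ge1/2$, it has $O(\ell^2)$ indices. Otherwise, it splits into $O(\ell^2)$ intervals of length at most $1/(4A^2)$, on which $Z$ is flat. This proves the bound for $W$.

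On a cell $[u,v]$, the sequence $P_i-P_u-\mu_u(i-u)$ is a Gaussian walk whose drifts have sum of squares at most 1. Its likelihood ratio with respect to the driftless walk has second moment at most $e$. By the Cauchy–Schwarz inequality, a failure probability $\varepsilon$ becomes at most $\sqrt{e\varepsilon}$. Subtracting an affine function preserves convexity, and $v-u\le N^{2/3}$, so the lemma follows. □

From now on, we assume the conclusions of Lemmas 3.1 and 3.3, and all arguments are deterministic. Summing over the cells, fix $L=\ell^CN^{1/2}$ such that each $Y^r$ meets $P$ at no more than $L$ junctions. By (3),
$$|V_r|\le L,\qquad \sum_{i\in V_r}d^r_i\ge U_r-bL. \tag{8}$$
We also fix the scales
$$\theta=N^{-1/2},\qquad T=N^{1/3},\qquad H=\tfrac18N^{-1/6},\qquad B=\ell^2N^{1/3}.$$

## 4 LPAV for an Arbitrary Monotonic Function

A junction belongs to at most one set $V_r$. For $i\in V_r$, call $E_i=[y^r_i,y^r_{i+1}]$ its *jump*. Let $\tau_i(A)$ be the length of $E_i\cap[\mu_i-A,\mu_i+A]$, with $\tau_i(A)=0$ if $i$ is never tied. We show that the sum of the $\tau_i(A)$ is small, while nearly every iteration contributes to it.

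If $i\in V_r$ and $[a-\theta/2,a+\theta/2]\subset E_i$, then convexity and Lemma 2.1 give
$$Y^t_j\ge Y_j^r\ge P_i+a(j-i)+\tfrac\theta2|j-i|\qquad\text{for all } j \text{ and all } t\ge r. \tag{9}$$

**Lemma 4.1** *Let $N^{-1/3}\le A\le1$. Let $I$ be an interval of junctions with $A|I|\le\ell^6N^{1/3}$, on which $\mu$ varies by at most $A$. Then*
$$\sum_{i\in I}\tau_i(A)\lesssim AN^{1/2}.$$

*Proof* For $a\in\theta\mathbb Z$, let $I_a$ be the set of $i\in I\cap S_R$ with
$$[a-\theta/2,\,a+\theta/2]\subset E_i\cap[\mu_i-A,\mu_i+A].$$
Each $i$ lies in at least $\tau_i(A)/\theta-2$ of these sets, and $O(A/\theta)$ of them are nonempty.

Fix a nonempty $I_a$ and put $x_j=P_j-aj$. Since $|a-\mu_j|\le2A$ on $I$, the sequence $x$ varies on $I$ by at most $\ell\sqrt{|I|}+2A|I|\lesssim N^{1/3}$.

Let $i,j\in I_a$ be tied in iterations $r\le t$. Then $P_j=Y^t_j$, so (9) gives $x_j-x_i\ge\theta|j-i|/2$. Hence the elements of $I_a$ whose $x$-values lie in a given interval of length $H$ form a set of diameter at most $2H/\theta\le T$. By Lemma 3.1(ii), there are at most $\ell^2$ of them. Thus $|I_a|\lesssim N^{1/3}/H\lesssim N^{1/2}$, and
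$$\sum_{i\in I}\tau_i(A)\le2\theta|I|+\theta\sum_a|I_a|\lesssim N^{1/6}+AN^{1/2}\lesssim AN^{1/2}.\qquad\square$$

Near an unbound junction, the fit cannot stay far below or far above the signal. Put $n_0=\lceil N^{2/3}\rceil$ and $A_0=\ell N^{-1/3}$.

**Lemma 4.2** *If $i\notin S_r$ and $n_0\le i\le N-n_0$, then*
$$y^r_{i+n_0}\ge\mu_i-A_0,\qquad y^r_{i-n_0+1}\le\mu_i+A_0.$$

*Proof* Suppose that the first inequality fails, and let $k\ge i+n_0$ be the last index with $y^r_k<\mu_i-A_0$. Since $y^r$ and $\mu$ are nondecreasing,
$$F^r_k<F^r_i-A_0(k-i)+\ell\sqrt{k-i}\le0.$$
By Lemma 2.1 and (3), $k<N$ and $d^r_k=0$. This contradicts the choice of $k$. The second inequality follows by the reflection $p_j\mapsto-p_{N+1-j}$, which replaces $F_j^r$ by $F^r_{N-j}$. □

A junction outside $V_r$ rises by at most $b$. Therefore, for every interval $\Lambda\subset[y^r_u,y^r_v]$,
$$\sum_{j\in V_r,\ u\le j<v}|E_j\cap\Lambda|\ge|\Lambda|-(v-u)b. \tag{10}$$

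**Theorem 4.1** *For the data (1) with any nondecreasing $f$, with high probability $R\lesssim N^{5/6}$.*

*Proof* Put $A=\ell^2N^{-1/3}$. Consider an iteration $r$ with $U_r\ge A$ and $V_r\subset[n_0,N-n_0]$. We claim that
$$\sum_{j\in V_r}\tau_j(A)\ge A/2. \tag{11}$$

Suppose first that some $i\in V_r$ has $y^r_i<\mu_i-A$, and take the last such $i$. By Lemma 4.2, the interval $\Lambda=[\mu_i-A,\mu_i-A_0]$ is contained in $[y^r_i,y^r_{i+n_0}]$. For $j\in V_r$ with $j>i$, we have $y^r_j\ge\mu_j-A$ and $\mu_j\ge\mu_i$. Hence $E_j\cap\Lambda\subset[\mu_j-A,\mu_j]$, and this inclusion also holds for $j=i$. By (10), the sum in (11) is at least $A-A_0-n_0b\ge A/2$.

The case in which some $i\in V_r$ has $y^r_{i+1}>\mu_i+A$ is symmetric. In the remaining case, $\tau_j(A)=d^r_j$ for all $j\in V_r$. Then (11) follows from (8), because $bL\lesssim N^{-1/2}$.

Lemma 4.1, summed over the cells, gives $\sum_j\tau_j(A)\lesssim AN^{5/6}$. So there are $\lesssim N^{5/6}$ iterations of the kind considered. At most $2n_0$ iterations tie a junction outside $[n_0,N-n_0]$. Once $U_r<A$, Lemma 2.1 leaves at most $A/b\lesssim N^{2/3}$ iterations. □

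## 5 LPAV when the Slope Crosses the Lipschitz Constant

We first bound the forces in regions where the slope of $f$ is controlled.

**Lemma 5.1** *Let $\kappa>0$ be fixed.*

(i) *Suppose that $\kappa<\lambda$, that $F^r_u\le0$ and $F^r_v\le0$, and that $\mu_{i+1}-\mu_i\le\kappa/N$ for $u<i<v$. Then $F^r\le B$ on $[u,v]$.*

(ii) *If $\mu_{i+1}-\mu_i\ge\kappa/N$ for all $i$, then $F^r\ge-B$ everywhere.*

*Proof* (i) By shrinking the interval, we may assume that $F^r>0$ strictly between $u$ and $v$. These junctions are bound, so $Y^r-m$ has second differences at least $\gamma/N$ there, with $\gamma=\lambda-\kappa$.

Fix $i\in(u,v)$ and put $s=i-u$, $t=v-i$, $x=\min(s,t)$. At $i$, the sequence $Y^r-m$ lies below its chord over $[u,v]$ by at least $\gamma st/(2N)$. The sequence $W$ differs from its chord by at most
$$\ell\,\frac{t\sqrt s+s\sqrt t}{s+t}\le2\ell\sqrt x.$$
Since $F^r=Y^r-m-W$,
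$$F^r_i\le2\ell\sqrt x-\frac{\gamma x^2}{2N}\le O(\ell^{4/3}N^{1/3})\le B.$$

(ii) Wherever $F^0<0$, we have $d^0=0$, so $m-Y^0$ has second differences at least $\kappa/N$. The same computation applied to $-F^0=m-Y^0+W$ gives $F^0\ge-B$. Finally, $F^r\ge F^0$. □

If $f$ is too steep somewhere, the final fit has maximal slope even in some places where $f$ is not too steep.

**Lemma 5.2** *Let $f\in C^1[0,1]$ and $\min f'<\lambda<\max f'$. There are constants $c>0$ and $0<\kappa<\lambda$, and an interval $I\subset S_R$ of at least $cN$ junctions, on which $\mu_{i+1}-\mu_i\le\kappa/N$.*

*Proof* Put $g(x)=\lambda x^2/2-\int_0^xf$, and let $\hat g$ be its greatest convex minorant on $[0,1]$. Since $g$ is not convex, the set $\{g>\hat g\}$ has a component $(\alpha,\beta)$. On it, $\hat g$ coincides with an affine function $h$ satisfying $h\le g$ on $[0,1]$, with equality at $\alpha$ and $\beta$.

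Suppose that $g''\le0$ on $(\alpha,\beta)$. Then $g-h$ is concave and positive there, so it has nonzero derivative at both ends. As $g-h\ge0$ on $[0,1]$, this forces $(\alpha,\beta)=(0,1)$, contradicting $\min f'<\lambda$. Hence there is a closed interval $I_0$ of positive length on which $f'<\lambda$ and $g>\hat g$.

The convex sequence $m-\ell\sqrt N$ lies below $P$, so $Y^R\ge Y^0\ge m-\ell\sqrt N$. Thus
$$bi^2/2-Y^R_i\le Ng(i/N)+O(\ell\sqrt N).$$
The left side is convex in $i$, because $d^R\le b$. The inequality therefore remains true with $\hat g$ in place of $g$. It follows that
$$F^R_i\ge N(g-\hat g)(i/N)-O(\ell\sqrt N).$$
This is positive for $i/N\in I_0$, so these junctions belong to $S_R$. Take $I=\{i:[i/N,(i+1)/N]\subset I_0\}$. □

For a sequence $X$ and indices $u<v<w$, we use the identity
$$\Delta[X]:=\frac{X_w-X_v}{w-v}-\frac{X_v-X_u}{v-u}=\sum_{u<j<w}\omega_j(X_{j+1}-2X_j+X_{j-1}). \tag{12}$$
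Here, $\omega$ is the piecewise linear function with values $0,1,0$ at $u,v,w$, so that $\sum\omega_j=(w-u)/2$. For the rest of the paper, put $n=\lceil\ell^2N^{2/3}\rceil$. Then $B/n$ and $\ell/\sqrt n$ are at most $N^{-1/3}$, whereas $n/N\ge\ell^2N^{-1/3}$.

**Theorem 5.1** *For the data (1), let $f\in C^1[0,1]$ be nondecreasing with $\min f'<\lambda<\max f'$. Then, with high probability, $N^{5/6}\lesssim R\lesssim N^{5/6}$.*

*Proof* Only the lower bound remains. Take $I$ and $\kappa$ from Lemma 5.2, and choose in $I$ a family of $\lfloor|I|/n\rfloor$ disjoint *windows* of $n$ consecutive junctions. Call a window *open* in iteration $r$ if it contains an unbound junction. Put $c_0=(\lambda-\kappa)/(10\lambda)$.

We claim that every open window other than the first and the last has at least $c_0n$ unbound junctions. Suppose that one has fewer. Its first, third and fifth fifths then contain bound junctions $u<v<w$, with gaps at least $n/6$. By (12),
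$$\Delta[Y^r-m]\ge\frac{(\lambda-\kappa)n}{6N}-c_0nb=\frac{(\lambda-\kappa)n}{15N}.$$
There are unbound junctions of $I$ on both sides of the window. Hence Lemmas 2.1 and 5.1(i) give $0\le F^r\le B$ at $u,v,w$, and
$$\Delta[Y^r-m]=\Delta[F^r]+\Delta[W]\le12B/n+2\ell\sqrt{6/n}=O(N^{-1/3}).$$
These estimates are incompatible, which proves the claim.

A window meets $O(\ell^2)$ cells. By Lemma 3.3, an iteration ties at most $k$ of its junctions, for some $k\lesssim N^{1/6}$. Its number of unbound junctions falls from $n$ to 0, so this number lies strictly between 0 and $c_0n$ during at least $c_0n/k-1$ iterations. By the claim, at most two windows are in this state at once. Therefore
$$2R\ge\lfloor|I|/n\rfloor\,(c_0n/k-1),$$
which gives $N^{5/6}\lesssim R$. □

Without noise, the knots advance into $I$ one point at a time, like the free boundaries in [5, 6].

**Theorem 5.2** *Let $f$ be as in Theorem 5.1, and let $p_i=f(i/N)$. Then $R\ge cN$ for a constant $c>0$ and all large $N$.*

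*Proof* The proof of Lemma 5.2 applies with $W=0$. Now $Y^0=P$, so $F^r\ge0$ everywhere and $F^r=0$ at unbound junctions. Over a run of bound junctions between two unbound junctions of $I$, the force would be strictly convex and hence negative. So the unbound junctions of $I$ always form an interval. At an interior point $i$ of this interval, $d^r_i=\mu_{i+1}-\mu_i<b$. Thus an iteration ties at most two junctions of $I$, and $R\ge|I|/2$. □

## 6 LPAV when the Slope Avoids the Lipschitz Constant

When $\max f'<\lambda$, all forces are at most $B$, and we can use the potential $\Psi$. To show that it decreases, we need to know that a sharp corner of $Y^r$ is soon lifted off the data. Put $K=\lceil\ell^2\rceil$.

**Lemma 6.1** *If $T\le i\le N-T$ and $d^r_i\ge\theta$, then $F^{r+K}_i>H$.*

*Proof* Since $\theta>b$, we have $i\in V_r$. Put $a=y^r_i+\theta/2$. Consider any $t\ge r$ with $F^t_i\le H$, and let
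$$\phi_j=Y^t_j-P_i-a(j-i).$$
This sequence is convex, $\phi_i\le H$, and $\phi_j\ge\theta|j-i|/2$ by (9). Hence $\{j:\phi_j\le2H\}$ is an interval $[u,v]$ containing $i$ and lying within distance $4H/\theta=T/2$ of it. By convexity,
$$\phi_{v+1}-\phi_v\ge\frac{H}{T/2+1}\ge\frac\theta5,$$
and likewise $\phi_u-\phi_{u-1}\le-\theta/5$. Therefore
$$\sum_{j=u}^vd^t_j\ge2\theta/5>(T+1)b.$$
So some $j\in[u,v]$ belongs to $V_t$. It satisfies $|j-i|\le T/2$ and $0\le P_j-P_i-a(j-i)\le2H$.

Different $t$ give different $j$. By Lemma 3.1(ii), there are at most $\ell^2$ such $t$. Since $F^t_i$ is nondecreasing in $t$, the lemma follows. □

**Theorem 6.1** *For the data (1), let $f$ be nondecreasing and nonconstant, with Lipschitz constant less than $\lambda$. Then, with high probability, $N^{1/2}\lesssim R\lesssim N^{1/2}$.*

*Proof* Lemma 5.1(i) on $[0,N]$ gives $F^R\le B$, so Lemma 2.2 applies. Call iteration $r$ *regular* if $U_r\ge2bL$ and $V_r\subset[T,N-T]$. For a regular $r$ and $i\in V_r$,
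$$F^{r+K}_id^r_i+bB\ge Hd^r_i.$$
If $d^r_i\ge\theta$, this follows from Lemma 6.1. Otherwise, it follows from $bB\ge H\theta$. By (5) and (8),
$$\Psi_r-\Psi_{r+K}\ge H\sum_{i\in V_r}d^r_i\ge\frac{HU_r}2\ge\frac H{8B}\Psi_r.$$

The potential is nonincreasing, and $\Psi_0\le4B(\max p-\min p)\le N$. At a regular iteration, $\Psi_r\ge4BbL\ge1/N$. Looking at every $K$th regular iteration, we conclude that there are at most
$$K(1+16\ell B/H)\lesssim N^{1/2}$$
of them. At most $2T$ iterations tie a junction outside $[T,N-T]$. Once $U_r<2bL$, at most $2L$ iterations remain. This proves the upper bound.

For the lower bound, note that $m-\ell\sqrt N\le Y^R\le P+B$, so $Y^R-m=o(N)$ uniformly. With $k=\lfloor N/2\rfloor$,
$$y^R_N-y^R_1\ge\frac{Y^R_N-Y^R_k}{N-k}-\frac{Y^R_k}k=2\int_{1/2}^1f-2\int_0^{1/2}f+o(1)\ge c>0.$$
By (8), the left side is $b|S_R|+U_R\le b(R+1)L$. Hence $R+1\ge cN/(\lambda L)$. □

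When $f$ is everywhere too steep, the forces grow to order $N$. We use Lemma 4.1 locally instead.

**Theorem 6.2** *For the data (1), let $f\in C^1[0,1]$ with $\min f'>\lambda$. Then, with high probability, $N^{1/2}\lesssim R\lesssim N^{1/2}$.*

*Proof* Put $\kappa=\min f'$. By Lemma 5.1(ii), all forces are at least $-B$.

*Interior junctions.* Fix $j\in[n,N-n]$. Put $I=(j-n,j+n)$ and $A=\ell^3N^{-1/3}$, so that $\mu$ varies by at most $A$ on $I$. We claim that, whenever $j\notin S_r$,
$$\sum_{i\in V_r\cap I}\tau_i(2A)\ge N^{-1/3}. \tag{13}$$

If $y^r_{j+n}>\mu_j+A$, then by Lemma 4.2 we may apply (10) to $\Lambda=[\mu_j+A_0,\mu_j+A]$. The sum in (13) is then at least $A-A_0-2nb\ge N^{-1/3}$. The case $y^r_{j-n+1}<\mu_j-A$ is symmetric.

Otherwise, $\tau_i(2A)=d^r_i$ for all $i\in V_r\cap I$. Apply (12) at $j-n,j,j+n$ to $Y^r=m+W+F^r$. Since $F^r_j\le0$, we obtain
$$nb+\sum_{i\in V_r\cap I}d^r_i\ge\Delta[Y^r]\ge\frac{\kappa n}N-\frac{2\ell}{\sqrt n}-\frac{2B}n.$$
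As $\kappa>\lambda$, this again gives (13).

By Lemma 4.1, $\sum_{i\in I}\tau_i(2A)\lesssim N^{1/6}$. Thus there is an $r_0\lesssim N^{1/2}$ such that $[n,N-n]\subset S_{r_0}$. In particular, $RL\ge N-2n$, which proves the lower bound.

*Junctions near the ends.* Let $r\ge r_0$, and suppose that the largest unbound junction $j<n$ exists and satisfies $j\ge N^{1/2}$. Put $k=N-n-j$. The junctions $j+1,\dots,j+k$ are bound, so
$$-B\le F^r_{j+k}-F^r_j\le k(y^r_{j+1}-\mu_{j+1})-\frac{(\kappa-\lambda)k(k-1)}{2N}+\ell\sqrt N.$$
It follows that $y^r_{j+1}\ge\mu_{j+1}+(\kappa-\lambda)/3$. On the other hand,
$$y^r_1\le Y^r_j/j\le P_j/j\le\mu_j+\ell/\sqrt j.$$

Let $q$ be the power of two with $q/2<j\le q$, and now put $A=\ell^4/\sqrt q$. Since $N^{1/2}\le q<2n$, we have $A=o(1)$ and $q/N=o(A)$. Hence $\mu$ varies by at most $A$ on $[1,q]$, and
$$\Lambda=[\mu_q+A,\mu_q+3A]\subset[y^r_1,y^r_{j+1}].$$
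By (10),
$$\sum_{i\in V_r\cap[1,q]}\tau_i(4A)\ge2A-qb\ge A.$$

Lemma 4.1 applies to $[1,q]$ with $4A$ in place of $A$, because $Aq=O(\ell^5N^{1/3})$. So each of the $O(\ell)$ values of $q$ occurs in $\lesssim N^{1/2}$ iterations. The right end is symmetric. After $\lesssim N^{1/2}$ iterations, all unbound junctions therefore lie within $N^{1/2}$ of an end, and at most $2N^{1/2}$ iterations remain. □

## 7 Concluding Remarks

For the Gaussian model (1) with a nonconstant, nondecreasing $C^1$ signal, we have found the exponent of the number of LPAV iterations for every $\lambda>0$ other than $\min f'$ and $\max f'$. It is $5/6$ between these two values and $1/2$ outside them. Since $R\le N-1$ always, the same orders hold for the expectation of $R$. The corresponding upper bounds on the running time are $N^{11/6}$ and $N^{3/2}$, up to logarithms. They improve on the quadratic bound of [2], although the method of [3] keeps the better guarantee.

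At the two critical values of $\lambda$, Theorem 4.1 still applies, but we have not determined the exponent. We have also not determined the powers of $\log N$. Finally, Lemma 3.1(ii) uses the density of the errors, so binary responses, which arise when scores are converted into probabilities, require a further argument.

## References

1. Robertson, T., Wright, F.T., Dykstra, R.L.: Order Restricted Statistical Inference. Wiley, New York (1988)
2. Yeganova, L., Wilbur, W.J.: Isotonic regression under Lipschitz constraint. J. Optim. Theory Appl. **141**, 429–443 (2009)
3. Agarwal, P.K., Phillips, J.M., Sadri, B.: Lipschitz unimodal and isotonic regression on paths and trees. In: LATIN 2010: Theoretical Informatics. Springer, Berlin (2010). arXiv:0912.5182
4. Bokanowski, O., Maroso, S., Zidani, H.: Some convergence results for Howard's algorithm. SIAM J. Numer. Anal. **47**, 3001–3026 (2009)
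5. Reisinger, C., Witte, J.H.: On the use of policy iteration as an easy way of pricing American options. SIAM J. Financ. Math. **3**, 459–478 (2012)
6. Papadopoulos, I.P.A., Hintermüller, M.: Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622 (2026)
7. Dalal, K.: Counting the onion. Random Struct. Algorithms **24**, 155–165 (2004)
8. Har-Peled, S., Lidický, B.: Peeling the grid. SIAM J. Discrete Math. **27**, 650–655 (2013)
9. Ambrus, G., Bárány, I.: Longest convex chains. Random Struct. Algorithms **35**, 137–162 (2009)
10. Angel, O., Balka, R., Peres, Y.: Increasing subsequences of random walks. Math. Proc. Camb. Philos. Soc. **163**, 173–185 (2017)
11. Bass, R.F., Burdzy, K.: The supremum of Brownian local times on Hölder curves. Ann. Inst. Henri Poincaré Probab. Stat. **37**, 627–642 (2001)
12. Bronshtein, E.M.: ε-entropy of convex sets and functions. Sib. Math. J. **17**, 393–398 (1976)
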